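# Steering No-Regret Players by Information Alone: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mediator who sends private signals to no-regret players in a repeated Bayesian game and makes no payments. The mediator either knows the players' algorithms, or knows only that their strategies change gradually, as under EXP3.P. For every finite game, we characterize the convex targets to which she can steer play. A target is attainable if and only if it contains a Bayes correlated equilibrium (BCE) of every *trap*, a set of strategies containing a best reply to each belief about the state and the set itself. One feedback rule, with a fixed finite signal alphabet, attains every such target at a polynomial rate. In large random games with at least two states, information alone therefore attains every BCE with probability tending to one. Without payoff uncertainty, signals force play into the convex hull of the Nash equilibria. Finally, we determine the optimal directness gap in the investment game of Yorulmaz et al. and show that no stationary scheme attains it.

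## I. Introduction

A platform or regulator can influence learning agents by paying them or by choosing what they are told. The power of payments is well understood. With advice and vanishing average payments, no-regret players can be steered to any Bayes correlated equilibrium [1], [2]. Much less is known about information by itself. The difficulty is equilibrium selection: a signaling scheme that supports a desirable equilibrium usually supports others, and the players may learn one of those.

Yorulmaz, Velicheti, Bastopcu, and Başar [3] examined this question in a two-player investment game. They showed that stationary public signals can fail to steer. They then used information to initialize the learners, which improves a constant in the convergence bound while linear payments do the steering. Their work leads to a basic question: if signals are used to shape what the players learn, which outcomes can be reached with no payments at all?

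We answer this question for all finite Bayesian games when signals are private and may respond to past play. Call a product set of mixed actions a *trap* if it contains a best reply to every belief about the state and the opponents' play within the set. No information can force players out of a trap. Theorem 1 shows that this is the only obstruction beyond the BCE constraints. It has three main consequences.

- In a large random game with at least two states, with probability tending to one, **every BCE is attainable without payments** (Theorem 5).
- With a single state, signals carry no payoff information. They can nevertheless force play into the **convex hull of the Nash equilibria**, and into no smaller convex set (Corollary 2).
- In almost every game with at least two states, a mediator who knows the algorithms steers $O(\sqrt T)$-regret players to any attainable target at rate $O(T^{-1/4})$. This is the rate obtained with payments in [1]. For strict equilibria the rate is $O(T^{-1/2})$ (Theorem 4).

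The mediator attaches a weight to each signal. In each round she sends the signals that maximize her objective plus the players' weighted regrets. We show that either she can create large regret, or the players' responses already approximate a trap on which she can implement any BCE. No-regret players cannot remain in the first situation for long.

The closest work on steering several learners is [1] and its extensions to unknown utilities [4], [5]. These works use payments, and in return need neither knowledge of the algorithms nor gradual play. Lin and Chen [6] treat Bayesian persuasion [7] of a single learner, where no equilibrium selection among players arises. For fully rational players in binary-action supermodular games, Morris, Oyama, and Takahashi [8] characterize static implementation by information. Koh, Sanguanmoo, and Uzui [9] show that information which reacts to play closes the gap between partial and full implementation in a dynamic model of such games. Table I summarizes the comparison.

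Traps are a Bayesian analogue of absorbing retracts [10], curb sets [11], and prep sets [12]. The relevance of such sets to learning goes back to [13]. Our signal levels are reminiscent of the contagion argument in [14], and the view of disobedience probabilities as dual variables is familiar from [15]. We pass from linear objectives to convex targets by the reduction in [16].

**Table I. Comparison of steering and implementation results**

| Work | Games | Instruments | Result |
|---|---|---|---|
| [1] | Finite | Advice and payments | Every BCE |
| [3] | Investment game | Stationary public signals | Counterexample to steering |
| [6] | One player | Signals | Persuasion value |
| [8], [9] | Binary-action supermodular | Signals | Implementation with rational players |
| This work | All finite games | Adaptive private signals | Exact characterization |

## II. Problem Formulation

There are $n$ players with finite action sets $A_i$, and $A=\prod_iA_i$. The state lies in a finite set $\Theta$ and has a full-support prior $\psi$. Utilities $u_i:A\times\Theta\to[0,1]$, like all functions of actions, are extended multilinearly to mixed actions. An *outcome* is a distribution on $A\times\Theta$.

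The mediator knows the game and selects finite alphabets $S_i$ that do not depend on the horizon $T$. Each round $t\le T$ proceeds as follows.

1. Player $i$'s algorithm selects a decision rule $\sigma_{i,t}:S_i\to\Delta(A_i)$. The rule is a function of $T$, the player's past signals, and its feedback about past states and actions. Bandit and full feedback are both allowed.
2. A state $\theta_t\sim\psi$ is drawn independently of the past and is shown to the mediator.
3. The mediator privately sends $s_{i,t}\in S_i$ to each player $i$.
4. The players independently draw $a_{i,t}\sim\sigma_{i,t}(s_{i,t})$, and the mediator observes $a_t$.

As in [3], regret is measured separately for each signal.

**Definition 1.** The *regret* and the *variation* of player $i$ are

$$
R_i(T)=\sum_{s_i\in S_i}\max_{b\in A_i}\Big[\sum_{t:\,s_{i,t}=s_i}\big(u_i(b,a_{-i,t},\theta_t)-u_i(a_t,\theta_t)\big)\Big]^+,
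$$

$$
\mathrm{Var}_i(T)=\sum_{t<T}\sum_{s_i\in S_i}\|\sigma_{i,t+1}(s_i)-\sigma_{i,t}(s_i)\|_1 .
$$

An algorithm is *no-regret* if $\mathbb E R_i(T)=o(T)$, uniformly over the behavior of the mediator and the other players. It is *gradual* if the same holds for $\mathbb E\,\mathrm{Var}_i(T)$.

We write $\rho_T\ge1/T$ and $\omega_T\ge1/T$ for uniform upper bounds on $\sum_i\mathbb ER_i(T)/T$ and $\sum_i\mathbb E\,\mathrm{Var}_i(T)/T$. For example, a step of EXP3.P [17] with learning rate $\eta$ moves its distribution by $O(\eta)$. Running one copy per signal thus gives $\rho_T=O(\sqrt{\log T/T})$ and $\omega_T=O(T^{-1/2})$.

We consider two kinds of mediator. A *white-box* mediator knows the algorithms, and can therefore compute $\sigma_t$. This is the order of moves in [6]. A *black-box* mediator knows only the bounds $\rho_T$ and $\omega_T$.

Let $D_T$ be the empirical distribution of $(a_t,\theta_t)_{t\le T}$. A *target* is a nonempty compact convex set $Q$ of outcomes, such as a single outcome. The players are *steered* to $Q$ if the gap

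$$
\delta(T)=\mathbb E\,\operatorname{dist}(D_T,Q)
$$

tends to zero, where the distance is Euclidean.

Let $Y=\prod_iY_i$, where each $Y_i\subset\Delta(A_i)$ is finite and nonempty. A *belief over $Y$* for player $i$ is a distribution $\beta$ on $Y_{-i}\times\Theta$. Its state marginal need not be $\psi$. We write $u_i(x,\beta)$ for the expected utility of $x\in\Delta(A_i)$ under $\beta$.

**Definition 2.** The set $Y$ is a *trap* if, for every player $i$ and every belief $\beta$ over $Y$,

$$
\max_{y\in Y_i}u_i(y,\beta)=\max_{b\in A_i}u_i(b,\beta).
$$

A trap is *minimal* if it contains no other trap.

The set $A$ is a trap, and every trap contains a minimal one.

**Definition 3.** A distribution $\mu$ on $Y\times\Theta$ with state marginal $\psi$ is *obedient* if

$$
\sum_{y_{-i},\theta}\mu(y,\theta)\big(u_i(y,\theta)-u_i(b,y_{-i},\theta)\big)\ge0\qquad\text{for all } i,\ y_i\in Y_i,\ b\in A_i. \tag{1}
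$$

Its outcome is $\nu(a,\theta)=\sum_y\mu(y,\theta)\prod_iy_i(a_i)$. The set of such outcomes is denoted by $\mathcal B(Y)$.

Thus $\mathcal B(A)$ is the BCE set, and it contains every $\mathcal B(Y)$. If $Y$ consists of pure actions, then $\mathcal B(Y)$ is the set of BCE supported on $Y$. If $Y'\subset Y$, then $\mathcal B(Y')\subset\mathcal B(Y)$. For a trap, $\mathcal B(Y)$ is a nonempty polytope, because any Nash equilibrium of the prior-averaged game restricted to $Y$ satisfies (1).

## III. Steering No-Regret Players Toward a Target Set

Our main result is the following.

**Theorem 1.** *For every finite Bayesian game and every target $Q$, the following are equivalent.*

*(a) $Q\cap\mathcal B(Y)\neq\emptyset$ for every trap $Y$.*

*(b) For some alphabets, every profile of no-regret algorithms is steered to $Q$ by a white-box mediator.*

*(c) For some alphabets and all sequences $\rho_T,\omega_T\to0$, a single black-box mediator steers every profile of algorithms obeying these bounds to $Q$.*

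*Under (a), alphabets of size $(L+1)|A_i|$ suffice, where $L=1+\sum_j(|A_j|-1)$. The gap is $O(\rho_T^{\,c})$ in (b) and $O((\rho_T+\omega_T)^c)$ in (c), where $c>0$ depends only on the game.*

We first prove that (a) is necessary. If $Q$ misses $\mathcal B(Y)$, the two compact sets are at positive distance, and the next theorem rules out both (b) and (c).

**Theorem 2.** *For every trap $Y$ and all alphabets, there are gradual no-regret algorithms with full feedback such that $\mathbb E\operatorname{dist}(D_T,\mathcal B(Y))\to0$, uniformly over mediators.*

*Proof.* We use the following result of [18]. For finitely many experts and $N$ rounds of fully observed gains $g_r(\cdot)\in[0,1]$, there is a deterministic rule for choosing distributions $q_r$ such that $\sum_rq_r(y)(g_r(y')-g_r(y))\le O(\sqrt N)$ for all experts $y,y'$. Padding with zero gains gives the same bound on every prefix.

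Player $i$ runs one copy of this rule per signal, with expert set $Y_i$. The copies are updated only after each batch of $\lceil\sqrt T\rceil$ rounds. The copy for $s_i$ receives the sum of the vectors $(u_i(y,a_{-i,t},\theta_t))_{y\in Y_i}$ over the rounds of the batch with signal $s_i$, divided by $\lceil\sqrt T\rceil$.

To act, the player draws $y_{i,t}$ from the current distribution $q_{i,t}(\cdot\mid s_{i,t})$ and then draws $a_{i,t}\sim y_{i,t}$. The variation is $O(\sqrt T)$. For all $t'\le T$, $s_i$, and $y,y'\in Y_i$,

$$
\sum_{t\le t':\,s_{i,t}=s_i}q_{i,t}(y\mid s_i)\big(u_i(y',a_{-i,t},\theta_t)-u_i(y,a_{-i,t},\theta_t)\big)\le O(T^{3/4}).
$$

By the Azuma–Hoeffding inequality, with probability $1-O(1/T)$ we have, simultaneously for all these indices,

$$
\sum_{t\le t':\,s_{i,t}=s_i,\ y_{i,t}=y}\big(u_i(y',y_{-i,t},\theta_t)-u_i(y_t,\theta_t)\big)\le O(T^{3/4}). \tag{2}
$$

Indeed, the round-$t$ terms of the two sums have the same expectation given the past, $\theta_t$, and $s_t$.

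The empirical distribution of the pairs $(y_{-i,t},\theta_t)$ in (2) is a belief over $Y$. Since $Y$ is a trap, (2) remains valid with any $b\in A_i$ in place of $y'$. This has two consequences.

First, sum (2) over $s_i$. The empirical distribution $\mu_T$ of $(y_t,\theta_t)$ then satisfies (1) up to $O(T^{-1/4})$. By the same concentration inequality, its state marginal approaches $\psi$, and the distance between its outcome and $D_T$ tends to zero. Compactness gives $\mathbb E\operatorname{dist}(D_T,\mathcal B(Y))\to0$.

Second, sum (2) over $y$ and apply concentration again. With probability $1-O(1/T)$, the realized regret is $O(T^{3/4})$ at all times.

It remains to make the algorithms no-regret against arbitrary opponents. We add a *safeguard*: a player whose realized regret exceeds $T^{4/5}$ switches permanently to one copy of EXP3.P per signal. The resulting algorithms are gradual and no-regret in every environment. When they play each other, a safeguard is triggered with probability $O(1/T)$, so the conclusion is unchanged. ∎

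## IV. Feedback Inducement Framework

We now prove that (a) is sufficient. Let $S_i=\{0,\dots,L\}\times A_i$. A signal $(\ell,b)$ consists of a *level* and an action. The levels have weights $0=\lambda_0<\lambda_1<\dots<\lambda_L$. These labels serve only the mediator's accounting, and the players need not understand them.

Fix decision rules $\sigma$, and write $\sigma(s)=(\sigma_i(s_i))_i$. For $s_i=(\ell,b)$, define the weighted regrets

$$
w_i(s,\theta)=\lambda_\ell\big[u_i(b,\sigma_{-i}(s_{-i}),\theta)-u_i(\sigma(s),\theta)\big],\qquad W=\sum_iw_i .
$$

For an objective $v:A\times\Theta\to[-1,1]$, define

$$
F(\sigma,v)=\sum_\theta\psi(\theta)\max_s\big[v(\sigma(s),\theta)+W(s,\theta)\big],
$$

$$
V(v)=\inf_{Y\text{ trap}}\ \max_{\nu\in\mathcal B(Y)}\langle v,\nu\rangle,\qquad h(v)=\min_{\nu\in Q}\langle v,\nu\rangle .
$$

Condition (a) implies $V\ge h$.

---

**Algorithm 1: Feedback Inducement**

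*Input:* the game, the target $Q$, and the weights. Set $v_1=0$.

For $t=1,\dots,T$:

1. Compute the current decision rules $\sigma_t$. A black-box mediator estimates them as in the proof of Theorem 3.
2. Observe $\theta_t$, and send a profile $s_t$ maximizing $v_t(\sigma_t(s),\theta_t)+W(s,\theta_t)$.
3. Observe $a_t$, and choose $\nu_t\in\arg\min_{\nu\in Q}\langle v_t,\nu\rangle$.
4. Let $v_{t+1}$ be the projection of $v_t+(\nu_t-\mathbf 1_{(a_t,\theta_t)})/\sqrt{2T}$ onto the Euclidean unit ball.

---

The analysis rests on a lower bound for $F$ that holds for all decision rules. We first show that approximate traps are close to exact ones.

Let $P=\prod_iP_i\subset A$ be nonempty. A *$P$-family* $y$ assigns a mixed action $y_i^b\in\Delta(A_i)$ to each $i$ and $b\in P_i$. For $a\in P$, write $y^a=(y_i^{a_i})_i$. The *defect* of $y$ is

$$
\operatorname{def}(y)=\max_i\max_\beta\Big[\max_{b\in A_i}u_i(b,\beta)-\max_{b\in P_i}u_i(y_i^b,\beta)\Big],
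$$

where $\beta$ ranges over beliefs over $\{y^a:a\in P\}$. The defect is zero exactly when this set is a trap.

**Lemma 1.** *There are $\alpha,\bar\zeta\in(0,1]$, depending only on the game, with the following property. If a $P$-family $y$ has defect at most $\zeta\le\bar\zeta$, then some $P$-family $\bar y$ of defect zero satisfies $\|y_i^b-\bar y_i^b\|_1\le\zeta^\alpha$ for all $i$ and $b$.*

*Proof.* Łojasiewicz's inequality [19, Cor. 2.6.7] states the following. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$ for some $N$ and $C$.

For fixed $P$, the defect is continuous and semialgebraic. If it has zeros, apply the inequality with $f=\operatorname{def}$ and with $g$ the distance to the zero set. Decreasing $\alpha$ and $\bar\zeta$ absorbs $C$. If it has no zeros, take $\bar\zeta$ below its minimum. There are finitely many $P$, so the constants can be chosen uniformly. ∎

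**Lemma 2.** *There are constants $C,k\ge1$, depending only on the game, such that for every $\varepsilon\in(0,1]$ some weights with $\lambda_L\le C\varepsilon^{-k}$ satisfy*

$$
F(\sigma,v)\ge V(v)-\varepsilon\qquad\text{for all }\sigma\text{ and all }\|v\|_\infty\le1 .
$$

*Proof.* Let $K=2/\min_\theta\psi(\theta)$, $\lambda_0=0$, and $\tau_0=1$. For $\ell=1,\dots,L$, define in order

$$
H_\ell=\frac{2(K+n\lambda_{\ell-1}+1)}{\tau_{\ell-1}},\qquad 
\zeta_\ell=\min\Big\{\bar\zeta,\Big(\frac{\varepsilon}{8n^2H_\ell}\Big)^{1/\alpha}\Big\},
$$

$$
\lambda_\ell=\frac{3nH_\ell}{\zeta_\ell},\qquad \tau_\ell=\frac{\varepsilon}{2n\lambda_\ell}.
$$

By induction, $\lambda_L\le C\varepsilon^{-k}$. The weights increase, $H_\ell\ge K+1$, $\lambda_\ell\tau_\ell\le1$, and $\tau_\ell\le\tau_{\ell-1}/2$.

Fix $\sigma$ and $v$. Since $V(v)\le1$, we may assume $F(\sigma,v)<1$.

*Step 1: Weighted regret is bounded above.* Send an arbitrary profile $s$ in state $\theta$, and send level-zero signals in every other state. This gives $F(\sigma,v)\ge\psi(\theta)W(s,\theta)-1$. Hence

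$$
W(s,\theta)\le K\qquad\text{for all } s,\theta. \tag{3}
$$

*Step 2: The number of necessary actions stabilizes.* Let $X_i^\ell$ be the set of player $i$'s responses $\sigma_i(s_i)$ to signals of level at most $\ell$. Call a nonempty subset of $A_i$ *$\ell$-sufficient* if, for every belief over $X^\ell$, it contains an action within $\tau_\ell$ of optimal. Let $p_i^\ell$ be the least size of such a subset.

As $\ell$ grows, the set of beliefs grows and the tolerance shrinks. Thus $p_i^\ell$ is nondecreasing in $\ell$, and it lies in $\{1,\dots,|A_i|\}$. By the choice of $L$, some $\ell\ge1$ has $p_i^{\ell-1}=p_i^\ell$ for every $i$.

Fix this $\ell$, and abbreviate $\lambda_\ell,\tau_\ell,H_\ell,\zeta_\ell$ as $\lambda,\tau,H,\zeta$. Choose $\ell$-sufficient sets $P_i$ of least size. For $b\in P_i$, put $y_i^b=\sigma_i(\ell,b)$.

*Step 3: A response cannot do much better than its label.* Fix $i$ and $b\in P_i$. Since $P_i$ is $\ell$-sufficient, the minimax theorem gives $z_i^b\in\Delta(P_i)$ such that

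$$
u_i(z_i^b,\beta)\ge u_i(y_i^b,\beta)-\tau\qquad\text{for all beliefs }\beta\text{ over }X^\ell. \tag{4}
$$

We claim that

$$
\lambda\,(1-z_i^b(b))\le H. \tag{5}
$$

This is immediate if $P_i=\{b\}$. Otherwise, $P_i\setminus\{b\}$ is too small to be $(\ell-1)$-sufficient. Hence there is a belief $\beta$ over $X^{\ell-1}$ at which every action in $P_i\setminus\{b\}$ is more than $\tau_{\ell-1}$ below optimal. Some action of $P_i$ is within $\tau$ of optimal at $\beta$, and it must be $b$. Therefore $b$ beats every other action of $P_i$ at $\beta$ by at least $\tau_{\ell-1}/2$.

Send $(\ell,b)$ to player $i$ and signals of lower level to the others. Each other player has $|w_j|\le\lambda_{\ell-1}$, so (3) gives $w_i\le K+n\lambda_{\ell-1}$. Averaging according to $\beta$ and using (4),

$$
\lambda\frac{\tau_{\ell-1}}2(1-z_i^b(b))\le\lambda\big[u_i(b,\beta)-u_i(z_i^b,\beta)\big]\le K+n\lambda_{\ell-1}+\lambda\tau .
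$$

Since $\lambda\tau\le1$, this proves (5).

*Step 4: The responses nearly form a trap.* For $a\in P$, let $s^a=((\ell,a_i))_i$, so that $\sigma(s^a)=y^a$. By (4),

$$
w_i(s^a,\theta)\ge\sum_{c\ne a_i}\lambda z_i^{a_i}(c)\big[u_i(a_i,y^a_{-i},\theta)-u_i(c,y^a_{-i},\theta)\big]-\lambda\tau. \tag{6}
$$

By (5), the right side is at least $-H-1\ge-2H$. This holds for every player, so (3) also gives $w_i(s^a,\theta)\le K+2(n-1)H\le2nH$. Consequently,

$$
|u_i(a_i,y^a_{-i},\theta)-u_i(y^a,\theta)|\le2nH/\lambda\le\zeta. \tag{7}
$$

Because $P_i$ is $\ell$-sufficient, (7) implies $\operatorname{def}(y)\le\tau+2nH/\lambda\le\zeta$. Lemma 1 now gives a $P$-family $\bar y$ whose members are within

$$
d:=\zeta^\alpha\le\frac{\varepsilon}{8n^2H}
$$

of those of $y$, and for which $\bar Y=\{\bar y^a:a\in P\}$ is a trap.

*Step 5: Implementing an equilibrium of the trap.* Take any $\nu\in\mathcal B(\bar Y)$ and an obedient distribution $\mu$ that induces it. Choose one label in $P_i$ for each member of $\bar Y_i$, and regard $\mu$ as a distribution on $P\times\Theta$. In state $\theta$, send $s^a$ with probability $\mu(a\mid\theta)$.

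Replacing $\bar y$ by $y$ changes any expected utility, and the expected objective, by at most $nd$. Hence the expected objective is at least $\langle v,\nu\rangle-nd$. Moreover, (1) and (7) give, for all $a_i\in P_i$ and $c\in A_i$,

$$
\sum_{a_{-i},\theta}\mu(a,\theta)\big[u_i(a_i,y_{-i}^a,\theta)-u_i(c,y_{-i}^a,\theta)\big]\ge-(\zeta+2nd)\,\mu(a_i)\ge-3nd\,\mu(a_i).
$$

Averaging (6) and applying (5), we obtain $\mathbb Ew_i\ge-3ndH-\lambda\tau$. Therefore

$$
F(\sigma,v)\ge\langle v,\nu\rangle-nd-3n^2dH-n\lambda\tau\ge\langle v,\nu\rangle-\varepsilon .
$$

Maximizing over $\nu\in\mathcal B(\bar Y)$ completes the proof. ∎

We next convert this one-round inequality into a steering guarantee.

**Theorem 3.** *Suppose that $F(\sigma,v)\ge h(v)-\varepsilon$ for all $\sigma$ and all $\|v\|_2\le1$, and let $\Lambda\ge1$ bound the weights. A white-box mediator using Algorithm 1 achieves*

$$
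\delta(T)\le\varepsilon+\Lambda\rho_T+\sqrt{2/T}. \tag{8}
$$

*A black-box mediator achieves the same bound with an additional term $O(\Lambda\omega_T^{1/4})$.*

*Proof.* Write $s_{i,t}=(\ell_{i,t},b_{i,t})$, and let

$$
\widehat W_t=\sum_i\lambda_{\ell_{i,t}}\big[u_i(b_{i,t},a_{-i,t},\theta_t)-u_i(a_t,\theta_t)\big].
$$

Each signal has a fixed weight and a fixed comparison action. Grouping the rounds by signal therefore gives $\sum_t\widehat W_t\le\Lambda\sum_iR_i(T)$. For the white-box mediator,

$$
\mathbb E\big[v_t(a_t,\theta_t)+\widehat W_t\mid\text{past}\big]=F(\sigma_t,v_t)\ge h(v_t)-\varepsilon. \tag{9}
$$

The function $f_t(v)=h(v)-v(a_t,\theta_t)$ is concave. At $v_t$ it has the supergradient $\nu_t-\mathbf 1_{(a_t,\theta_t)}$, whose norm is at most $\sqrt2$. Projected gradient ascent from the center of the unit ball, with step $\eta$, thus has regret at most $1/(2\eta)+\eta T$ [20]. With $\eta=1/\sqrt{2T}$,

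$$
T\operatorname{dist}(D_T,Q)=\max_{\|v\|_2\le1}\sum_tf_t(v)\le\sum_tf_t(v_t)+\sqrt{2T}.
$$

By (9), $\mathbb E\sum_tf_t(v_t)\le\varepsilon T+\Lambda\rho_TT$. This proves (8).

The black-box mediator divides time into blocks of length $B=\lceil\omega_T^{-3/4}\rceil$. Let $m=\lceil\omega_T^{-1/2}\rceil$. She spends the first $m\max_i|S_i|$ rounds of each block sending every signal to every player at least $m$ times. For the rest of the block, she uses the observed action frequencies $\hat\sigma$ in place of $\sigma_t$. She updates $v_t$ in every round. We may assume that $\omega_T$ is small enough for the probing rounds to fit in a block, since the bound is otherwise trivial.

The quantity inside the expectation in (9) is $O(\Lambda)$. A probing round therefore loses $O(\Lambda)$ in (9). In any other round, we apply the hypothesis to $\hat\sigma$ and lose $O(\Lambda e_t)$, where $e_t=\max_{i,s_i}\|\hat\sigma_i(s_i)-\sigma_{i,t}(s_i)\|_1$.

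The error $e_t$ is at most the total variation within the block plus a martingale sampling error of expectation $O(m^{-1/2})$. The average expected loss is therefore

$$
O\big(\Lambda(m/B+m^{-1/2}+B\omega_T)\big)=O(\Lambda\omega_T^{1/4}).\qquad∎
$$

*Proof of Theorem 1.* Theorem 2 shows that each of (b) and (c) implies (a). Under (a), we have $V\ge h$, so Lemma 2 supplies the hypothesis of Theorem 3 with $\Lambda=C\varepsilon^{-k}$. For (b), choose $\varepsilon=\rho_T^{1/(k+1)}$. For (c), choose $\varepsilon=(\rho_T+\omega_T^{1/4})^{1/(k+1)}$. Both are at most one for large $T$, and the stated rates follow. ∎

The exponent obtained in this way can be very small. For almost all games with at least two states, it can be replaced by an absolute constant.

**Definition 4.** A game is *regular* if, in every minimal trap $Y$, each member of each $Y_i$ is a pure action that is the unique best reply to some belief over $Y$.

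**Lemma 3.** *If $|\Theta|\ge2$, then Lebesgue-almost every payoff array defines a regular game.*

*Proof.* The first part of the argument parallels the structure theory of [10]. Let $Y$ be a minimal trap and $y\in Y_i$. Let $O$ be the set of beliefs over $Y$ at which $y$ strictly beats all other members of $Y_i$. This set is relatively open. It is nonempty, since otherwise $y$ could be removed.

Choose a full-support belief $\beta\in O$, and let $E(y)\subset A_i$ be the set of best replies to $\beta$. Since $y$ is optimal throughout $O$, its support lies in $E(y)$. For $b\in E(y)$, the linear function $u_i(y,\cdot)-u_i(b,\cdot)$ is nonnegative near $\beta$ and zero at $\beta$. It therefore vanishes on all beliefs over $Y$. In particular, the sets $E(y)$ for distinct $y\in Y_i$ are disjoint.

Put $N=\sum_i\sum_{y\in Y_i}(|E(y)|-1)$. Regularity can fail only if $N\ge1$ for some minimal trap.

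Fix one of the finitely many patterns of disjoint sets $E(\cdot)$ with $N\ge1$. The corresponding mixed actions range over a set of dimension $N$. Once they are fixed, consider for each player the ties within these sets against one opponent profile. The ties hold in every state, so they impose $|\Theta|N$ independent linear equations on the payoff array. The arrays admitting this pattern thus lie in a semialgebraic set of codimension at least $(|\Theta|-1)N\ge1$. ∎

Call a BCE *strict* if (1) is strict for every action recommended with positive probability and every different action.

**Theorem 4.** *In a regular game, let $Q$ satisfy (a). With one additional signal level, a white-box mediator achieves $\delta(T)=O(\sqrt{\rho_T})$. If each minimal trap supports a strict BCE in $Q$, she achieves $\delta(T)=O(\rho_T+T^{-1/2})$. A black-box mediator achieves these bounds with $\rho_T+\omega_T^{1/4}$ in place of $\rho_T$.*

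*Proof.* The minimal traps are pure, so there are finitely many. Choose $\kappa\in(0,1]$ such that every action of every minimal trap beats all other actions by at least $\kappa$ at some belief over that trap. Use the weights of Lemma 2 for $\varepsilon=\kappa$, and add a level $L+1$ of weight $\Lambda\ge\lambda_L$.

Fix $\sigma$ and $v$. As before, we may assume $F(\sigma,v)<1$. Then (3) holds for all signals, including the new ones. Steps 2–4 give a trap whose members are within $\kappa/(8n)$ of members of $X^L$. Let $Y$ be a minimal trap inside it.

Each $b\in Y_i$ then beats all other actions by at least $\kappa/2$ at some belief over $X^L$. Send $(L+1,b)$ to player $i$, and average (3) according to this belief. It follows that the player disobeys this signal with probability at most

$$
H'/\Lambda,\qquad\text{where } H'=2(K+n\lambda_L)/\kappa .
$$

The constant $H'$ does not depend on $\Lambda$.

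Take $\nu\in Q\cap\mathcal B(Y)$, and send its recommendations at level $L+1$. Among the recommendations used, let $\xi\le H'/\Lambda$ be the largest probability of disobedience. Let $\gamma\ge0$ be their smallest slack in (1) against a different action.

The expected objective is at least $\langle v,\nu\rangle-2n\xi$. Disobedience by the opponents reduces the slack of a recommendation $a_i$ by at most $2n\xi\,\nu(a_i)$. Hence $\mathbb EW\ge\Lambda\gamma\xi-2n^2\Lambda\xi^2$, and

$$
F(\sigma,v)\ge h(v)+\xi\,(\Lambda\gamma-2n-2n^2H').
$$

Thus Theorem 3 applies with $\varepsilon=O(1/\Lambda)$. Taking $\Lambda$ of order $\rho_T^{-1/2}$ gives the first bound. In the strict case, $\gamma>0$ for each of the finitely many minimal traps, and a large constant $\Lambda$ gives $\varepsilon=0$. The black-box bounds follow in the same way. ∎

## V. Applications

We first identify the value of information design against learners.

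**Corollary 1.** *In either model of Theorem 1, the largest limiting average of an objective $v$ that the mediator can guarantee is $V(v)$. In a regular game, a single outcome is attainable if and only if it is a BCE supported on every minimal trap.*

*Proof.* The target $\{\nu:\langle v,\nu\rangle\ge V(v)\}$ satisfies (a), and Theorem 2 excludes any larger guarantee. The second claim is condition (a) for a singleton. ∎

Unmediated no-regret play can approach any coarse correlated equilibrium [21]. Signals change this even when there is no state to reveal.

**Corollary 2.** *If $|\Theta|=1$, a target is attainable if and only if it contains the outcome of every Nash equilibrium. In particular, the mediator can guarantee the welfare of the worst Nash equilibrium, and no more.*

*Proof.* If $x$ is a mixed Nash equilibrium, then $\{x\}$ is a trap whose only obedient outcome is that of $x$. Conversely, let $Y$ be any trap. A Nash equilibrium of the game restricted to $Y$ induces a Nash equilibrium of the full game, and its outcome lies in $\mathcal B(Y)$. ∎

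A second state typically gives the mediator the entire BCE set.

**Theorem 5.** *Fix $n\ge2$ and $|\Theta|\ge2$. Give each player $m$ actions, and draw all payoffs independently and uniformly from $[0,1]$. With probability tending to one as $m\to\infty$, the game is regular and $A$ is its only minimal trap. On this event, every BCE is attainable without payments.*

*Proof.* By Lemma 3, it suffices to exclude pure traps $Y\ne A$. Put $k_i=|Y_i|$, $M_i=\prod_{j\ne i}k_j$, and $\chi=e^{-n}/2$.

*Case 1: $\min_ik_i\le\chi m$.* The best replies to the pure beliefs $(a_{-i},\theta)$ are unique, independent, and uniform. The expected number of pure traps with sizes $(k_i)$ is therefore at most

$$
\prod_i(em/k_i)^{k_i}\,(k_i/m)^{2M_i}.
$$

With cyclic indices, $M_i\ge k_{i+1}$. The rearrangement inequality then gives $\sum_iM_i\ln(m/k_i)\ge\sum_ik_i\ln(m/k_i)$.

Let $k=\max_ik_i$. A player with the smallest $k_i$ has $M_i\ge k$, so the expected number is at most $(e^n\min_ik_i/m)^k$. The total over Case 1 is at most

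$$
\sum_{k\ge1}k^n\min\{e^nk/m,\,1/2\}^k,
$$

which tends to zero by dominated convergence.

*Case 2: $\min_ik_i>\chi m$.* Call a pair $(a_{-i},\theta)$ a *column* of player $i$. There are $N=|\Theta|m^{n-1}$ columns. Put $\xi=N^{-2/3}$.

Two given actions both pay at least $1-2\xi$ in seven common columns with probability at most $(4N\xi^2)^7=O(m^{-7/3})$. With probability tending to one, no player has such a pair.

On this event, suppose that an action pays at least $1-\xi$ in thirteen columns from $Y_{-i}\times\Theta$. Under the uniform belief on those columns, every other action pays at most $1-14\xi/13$. The action is then the unique best reply, and it belongs to $Y_i$ if $Y$ is a trap.

For fixed $Y$, the number of such columns for a given action is binomial with mean at least $\chi^{n-1}m^{1/3}$. For large $m$, it is below thirteen with probability at most $e^{-c'm^{1/3}}$, where $c'>0$ depends only on $n$. These events are independent across actions.

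At most $(m+1)^{nr}$ sets $Y$ have $\max_i(m-k_i)=r$, and each omits at least $r$ actions. The remaining probability is therefore at most

$$
\sum_{r\ge1}\big((m+1)^ne^{-c'm^{1/3}}\big)^r\to0.\qquad∎
$$

Finally, consider the investment game of [3]. There are two players, with actions $I$ and $N$. The state is $G$ with probability $\psi$ and $B$ otherwise. Action $N$ pays zero. Action $I$ pays $z>0$ against $N$ and $z+y_\theta$ against $I$, where $y_B<0<y_G$. Rescaling the utilities to $[0,1]$ changes none of the conclusions.

The *directness gap* is the fraction of rounds in which play differs from $(I,I)$. Put $\bar y=\psi y_G+(1-\psi)y_B$. We assume $z+\bar y<0$, which is the case covered by the counterexample in [3, Thm. 2].

**Theorem 6.** *In this game, every BCE is attainable, and the least limiting directness gap that information can guarantee is*

$$
\delta^*=\frac{-z-\bar y}{-y_B-z/2}.
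$$

*For every stationary scheme, public or private, some gradual no-regret algorithms have expected directness gap at least $\delta^\circ-o(1)$, where*

$$
\delta^\circ=\frac{-z-\bar y}{-y_B-z}>\delta^* .
$$

*The bound $\delta^\circ$ also holds for every black-box mediator if the algorithms need not be gradual.*

*Proof.* Put $g=z+y_G>0$ and $f=-z-y_B>0$. Action $I$ is strictly dominant in state $G$, so every trap contains it for both players. Action $N$ is the unique best reply to $(I,B)$, so every trap also contains $N$. Hence $A$ is the only minimal trap, and every BCE is attainable.

For an outcome with state marginal $\psi$, let $x_\theta$ be the probability of $(I,I,\theta)$, and let $\delta=1-x_G-x_B$. Since $x_G\le\psi$,

$$
gx_G-fx_B\le z+\bar y+f\delta. \tag{10}
$$

In a BCE, averaging the two obedience constraints for $I$ gives $gx_G-fx_B+z\delta/2\ge0$. Together with (10), this yields $\delta\ge\delta^*$.

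For equality, assign probability $\delta^*/2$ to each of $(I,N,B)$ and $(N,I,B)$, and recommend $(I,I)$ otherwise. This is feasible because $\delta^*<1-\psi$. The constraints for $I$ bind, and those for $N$ are strict. Corollary 1 now gives the first claim.

For the second claim, we use potential maximizers, as in [22]. The game has the exact potential

$$
\Phi(N,N,\theta)=0,\qquad\Phi(I,N,\theta)=\Phi(N,I,\theta)=z,\qquad\Phi(I,I,\theta)=2z+y_\theta .
$$

Given a stationary scheme, choose pure decision rules that maximize $\mathbb E\Phi$. They form a Bayesian Nash equilibrium. Comparison with the constant profile $(I,N)$ gives $\mathbb E\Phi\ge z$, and hence $gx_G-fx_B\ge0$. By (10), $\delta\ge\delta^\circ$.

Let the players repeat these rules, with the safeguard from Theorem 2. Their algorithms are gradual and no-regret. Each regret sum is a supermartingale with bounded increments until a safeguard is triggered, so triggering has vanishing probability.

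Against an arbitrary black-box mediator, give the players full feedback and make the same choice round by round. Treat each player's history and current signal as its type. The regret sums remain supermartingales in that player's filtration, and the bound $\delta\ge\delta^\circ$ holds in expectation in every round. ∎

For example, take $z=y_G=1$, $y_B=-1.1$, and $\psi=0.01$. No stationary scheme can guarantee a directness gap below $0.79$, whereas feedback attains $\delta^*\approx0.132$. The last part of Theorem 6 also shows that the restriction to gradual algorithms cannot simply be dropped from Theorem 1(c).

## VI. Conclusion

We have characterized the convex targets to which adaptive private signals can steer no-regret players in any finite Bayesian game. When the algorithms are known or gradual, the only obstacles are the obedience constraints and the traps. In large random games with at least two states, only the obedience constraints remain, so information alone attains every BCE. The constants in our rates depend on the game and may be large, and we have not shown that the exponents are optimal. Determining the best rates, and finding the corresponding characterization for public signals, remain open.
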